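# Dependence and complexity of mean-variance stochastic programs with simple recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-variance stochastic programs with simple recourse are non-convex, and Ahmed proved them NP-hard using independent demands and a general polyhedral feasible set. We determine which kinds of dependence among finitely supported demands cause hardness when the only constraints are bounds. Fix a set of bivariate copulas that are rational at rational points. Allow arbitrary marginals, and let each pair of demands have a copula from the set or a mixture of one with independence. If all copulas in the set are negatively quadrant dependent, or all have the form $uv-\kappa w(u)w(v)$ with $\kappa\ge0$ and a common function $w$, then an exact global minimizer can be computed in polynomial time. For every other set, the optimal value is NP-hard to approximate within some constant factor, even with no constraints and unit penalties. The dichotomy extends to models in which the admissible copulas depend on product types.

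**Key words.** Stochastic programming, mean-variance objective, simple recourse, copulas, computational complexity, submodular minimization.

## 1. Introduction

We study the mean-variance problem

$$\min\{\phi(x)=\mathbb E[f(x,\xi)]+\lambda\mathbb V[f(x,\xi)]:\ x\in X\},\tag{1}$$

where $\lambda\ge0$ and $f$ is the simple recourse cost

$$f(x,\xi)=\sum_{j=1}^n\big(c_jx_j+Q_j(x_j,\xi_j)\big),\qquad Q_j(x_j,\xi_j)=q_j^+(x_j-\xi_j)_++q_j^-(\xi_j-x_j)_+,\tag{2}$$

with $q_j:=q_j^++q_j^-\ge0$. We call $j$ an item and $\xi_j$ its demand, and write $F_j$ for the distribution function of $\xi_j$. Unless stated otherwise, all data are rational, $\xi$ has finite support, and $X=X_1\times\dots\times X_n$ is a non-empty closed box, possibly unbounded. The objective depends only on the bivariate marginals of $\xi$. We take their probability tables as the input; they are easily computed from a list of scenarios.

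Ahmed [1] showed that (1) is NP-hard when $X$ is a general polyhedron. The demands in his reduction are independent, and the items interact only through the constraints. Over a box, those instances split into $n$ easy problems in one variable. With dependent demands, however, the variance itself couples the items. This paper asks which forms of dependence make that coupling hard.

We answer the question for every class of instances defined by pairwise copulas and closed under mixing with independence. With a single product type there are exactly two tractable cases, unless P = NP. The first is negative quadrant dependence, which includes multinomial demands. The second consists of the copulas $uv-\kappa w(u)w(v)$, where $w$ may change sign. In both cases $\phi$ can have exponentially many local minima, yet (1) can be solved exactly in polynomial time. Every other class is hard to approximate. The hardness results use arbitrary marginals and penalties on both surplus and shortage. We do not classify the problem when these are restricted.

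The closest positive results concern decisions truncated by random variables. Cai and Wei [5] proved the optimality of excess-of-loss reinsurance for positively dependent risks, and Chen and Gao [6] obtained convex reformulations under positive dependence. Their structural assumptions do not cover variance with two-sided penalties, for which positive dependence turns out to be a hard case.

Our classification is in the spirit of the dichotomies for valued constraint satisfaction [11, 17], and it uses Harary's notion of balance [8]. Those dichotomies do not apply directly. They concern fixed finite domains and freely weighted sums of cost functions, whereas here the variables are continuous and all terms must come from one probability distribution.

Our algorithm borrows two ideas. One is to reorder a finite domain to expose submodularity [15]. The other is to minimize a submodular function whose values are given by convex programs [7]; see also [18]. Continuous submodular minimization has been approached by discretization [2] and by semidefinite relaxation [4]. We obtain exact solutions from the piecewise convexity of the variance, which was observed for one item in [1].

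Section 2 proves hardness, Section 3 characterizes the remaining cases, and Section 4 solves them.

## 2. Complexity under frustrated dependence

The *kernel* of two demands is

$$K_{ij}(s,t)=\Pr(\xi_i\le s,\ \xi_j\le t)-F_i(s)F_j(t).$$

The demands are *negatively quadrant dependent* if $K_{ij}\le0$ [13]. The atoms of $\xi_j$ cut $X_j$ into closed intervals, which we call *pieces*. A product of pieces is a *cell*. The first lemma is a form of Hoeffding's covariance identity (cf. [13]). All integrals over intervals are oriented.

**Lemma 1.** *For $i\ne j$,*

$$\operatorname{Cov}\big(Q_i(y_i',\xi_i)-Q_i(y_i,\xi_i),\,Q_j(y_j',\xi_j)-Q_j(y_j,\xi_j)\big)=q_iq_j\int_{y_i}^{y_i'}\!\!\int_{y_j}^{y_j'}K_{ij}(s,t)\,dt\,ds.\tag{3}$$

*Fix $x^0\in X$, and let $\eta_j(x_j)$ be the change in $\phi$ when only the $j$-th coordinate of $x^0$ is moved to $x_j$. Then*

$$\phi(x)=\phi(x^0)+\sum_j\eta_j(x_j)+2\lambda\sum_{i<j}q_iq_j\int_{x^0_i}^{x_i}\!\!\int_{x^0_j}^{x_j}K_{ij}(s,t)\,dt\,ds.\tag{4}$$

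*Moreover, $\phi$ is a convex quadratic function on each cell.*

*Proof.* We have $Q_j(y',\xi_j)-Q_j(y,\xi_j)=\int_y^{y'}(q_j\mathbf 1\{\xi_j\le s\}-q_j^-)\,ds$, which gives (3). Writing $f(x,\xi)$ as $f(x^0,\xi)$ plus $n$ increments and expanding the variance gives (4). On a cell, $f(\cdot,\xi)$ is affine for every realization of $\xi$. □

A *copula* $C$ is a distribution function on $[0,1]^2$ with uniform marginals. Its kernel is $K(u,v)=C(u,v)-uv$. Kernels of copulas are continuous and satisfy

$$|K(u,v)|\le\min\{u,1-u,v,1-v\}.\tag{5}$$

Call $C$ *rational* if it takes rational values at rational points.

A *template* $\mathcal T$ is a set of triples $(a,b,K)$, where $a$ and $b$ are labels, called *types*, and $K$ is the kernel of a rational copula. We assume that $\mathcal T$ contains the transpose of each of its triples. The problem $\mathrm{MV}(\mathcal T)$ consists of the instances of (1) whose items can be given types $a_1,\dots,a_n$ so that, for all $i\neq j$, either $K_{ij}=0$ or

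$$K_{ij}(s,t)=\theta\,K(F_i(s),F_j(t))\quad\text{for some }(a_i,a_j,K)\in\mathcal T,\ \theta\in[0,1].\tag{6}$$

Thus a template prescribes the shape of the dependence, while leaving the marginals free and allowing the dependence to be weakened.

A *probe* is a finitely supported non-negative measure on $(0,1)$ with rational atoms and weights. Write $K(\mu,\nu)=\iint K\,d\mu\,d\nu$. A template is *frustrated* if there are pairs $(a_h,\mu_h)$ of types and probes, $h=0,\dots,r$, with $(a_r,\mu_r)=(a_0,\mu_0)$, and triples $(a_{h-1},a_h,K_h)\in\mathcal T$ such that

$$\prod_{h=1}^r\big(-K_h(\mu_{h-1},\mu_h)\big)<0.\tag{7}$$

Equivalently, the numbers $K_h(\mu_{h-1},\mu_h)$ are non-zero and an odd number of them are positive.

The next lemma turns any probe into an item with two competing order quantities. Let $\mu$ be a non-zero probe with mass $\|\mu\|$. Let $M$ be a large perfect square, $z=M^{-3/2}$, $\tau\in[-1,1]$, and let $U$ be uniform on $(0,1)$. Define

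$$\xi=\begin{cases}-M&\text{if }U\le z,\\ \mu((0,U))-\bar\mu+\tau&\text{if }z<U\le1-z,\\ M&\text{if }U>1-z,\end{cases}\tag{8}$$

where $\bar\mu$ is the mean of $\mu((0,U))$ given $z<U\le1-z$. Put $V(x)=\mathbb V[|x-\xi|]$ and

$$x^\sigma=\frac{(1-2z)(\tau+\sigma M)}{2(1-z)},\qquad\sigma=\pm1.$$

**Lemma 2.** *For all large enough $M$ there are $\gamma,\chi>0$, with $\gamma$ rational, such that for every $\tau\in[-1,1]$:*

*(i) $V(x^\sigma)=v(\tau)+\gamma\tau\sigma$, where $v$ is a polynomial with rational coefficients.*

*(ii) $V(x)\ge V(x^\sigma)+\chi(x-x^\sigma)^2$ whenever $x\in[-M,M]$ and $\sigma x\ge0$.*

*(iii) If $\tau=0$, the distribution function of $\xi$ maps Lebesgue measure on $[x^{-1},x^{+1}]$ to $\mu+\mu'$, where $\mu'$ is a non-negative measure on $\{z,1-z\}$ and $\|\mu+\mu'\|\le M$.*

*Proof.* Let $I(x)=\mathbb E(x-\xi)_+$, $S(x)=\mathbb E(\xi-x)_+$ and $m=\mathbb E\xi=(1-2z)\tau$. Since $I-S=x-m$ and $I+S=\mathbb E|x-\xi|$,

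$$V(x)=\mathbb V[\xi]+(I-S)^2-(I+S)^2=\mathbb V[\xi]-4I(x)S(x).$$

The middle values in (8) lie in $[-R,R]$, where $R=\|\mu\|+1$. On $[-M,-R]$ we have $I=z(x+M)$ and $S=zM+m-(1-z)x$, and symmetric formulas hold on $[R,M]$. Completing the square gives

$$V(x)=\mathbb V[\xi]-\frac{z(M-\sigma m)^2}{1-z}+4z(1-z)(x-x^\sigma)^2\qquad\text{for }R\le\sigma x\le M.\tag{9}$$

For large $M$ the point $x^\sigma$ lies in this range. This proves (i), with $\gamma=2z(1-2z)M/(1-z)$.

For $|x|\le R$, both $I$ and $S$ are at most $z(M+R)+2R$, which stays bounded as $M\to\infty$. On the other hand, $z(M-1)^2\to\infty$. Hence $V(x)\ge V(x^\sigma)+1$ on $[-R,R]$ for large $M$. Together with (9), this proves (ii) with $\chi=\min\{4z(1-z),1/(4M^2)\}$.

Finally, for each atom $u$ of $\mu$, the distribution function equals $u$ on an interval of length $\mu(\{u\})$. Elsewhere on $[x^{-1},x^{+1}]$ it equals $z$ or $1-z$. Since $x^{+1}-x^{-1}\le M$, (iii) follows. □

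**Theorem 1.** *Let $\mathcal T$ be frustrated and fix a rational $\lambda>0$. There is $\epsilon>0$ such that approximating the optimal value of $\mathrm{MV}(\mathcal T)$ within a factor $1+\epsilon$ is NP-hard. This holds even if $X=\mathbb R^n$, $f(x,\xi)=\sum_j|x_j-\xi_j|$, the demand values come from a fixed finite set, and $\xi$ is given by a list of scenarios.*

*Proof.* There is $\epsilon_0>0$ such that it is NP-hard to estimate the maximum cut $\mathrm{mc}(G)$ of a graph $G$ of maximum degree three within $\epsilon_0|E|$, where $E$ is the edge set [3]. We may assume that $G$ has no isolated vertices. Take a sequence satisfying (7). We may assume $r\ge2$, since a sequence with $r=1$ can be repeated three times.

*Step 1: the items.* For each *position* $h=0,\dots,r-1$, use the demand (8) with probe $\mu_h$ and parameter $M_h$. Position $r$ is identified with position $0$. Put

$$J_h=K_h(\mu_{h-1}+\mu_{h-1}',\ \mu_h+\mu_h'),$$

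with $\mu'_h$ as in Lemma 2(iii). Suppose the two positions have parameters $M<M'$, and let $\nu$ be the probe belonging to $M'$. By (5),

$$|J_h-K_h(\mu_{h-1},\mu_h)|\le\|\nu\|M^{-1/2}+M(M')^{-1/2}.$$

Choose $M_0,M_1,\dots,M_{r-1}$ in turn, each sufficiently large. Then Lemma 2 applies at every position, and each $J_h$ has the sign of $K_h(\mu_{h-1},\mu_h)$. These choices depend only on $\mathcal T$.

Orient the edges of $G$ and replace each by a path with $r$ edges, called *links*. The vertices of the resulting graph are the items, so $n=O(|E|)$. The original vertices have position $0$, and the inner vertices of each path have positions $1,\dots,r-1$. An item in position $h$ has type $a_h$. If $e$ is the $h$-th link of a path, let $C_e$ be the copula with kernel $K_h$, and put

$$J_e=J_h,\qquad\theta_e=\theta/|J_h|.$$

Here $\theta>0$ is a small rational constant. The constants in $O(\cdot)$ below depend on neither $G$ nor $\theta$. The shifts $\tau_j$ are chosen in Step 3.

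*Step 2: the joint distribution.* Let $U_j$ be the uniform variable defining $\xi_j$. Colour the links with five colours so that each colour class is a matching. Let $\bar\theta=\max_e\theta_e$, and take $\theta$ so small that $\bar\theta\le1/5$.

Select each colour with probability $\bar\theta$, and no colour with the remaining probability. The *units* are the links of the selected colour and the items that these links do not cover. Draw the units independently. For a unit $e=ij$, the pair $(U_i,U_j)$ has copula $C_e$ with probability $\theta_e/\bar\theta$, and is independent otherwise.

Each $U_j$ is uniform given the selection. Hence non-adjacent items have independent demands, and the ends of a link $e$ satisfy (6) with weight $\theta_e$. The instance therefore belongs to $\mathrm{MV}(\mathcal T)$.

The bivariate marginals are unchanged if the units are only pairwise independent given the selection. The demands of each unit can be generated from a uniform element of $\mathbb Z_p$, for a fixed integer $p$. Number the units, and give the unit with binary digits $k_1,k_2,\dots$ the element $Z_0+\sum_ik_iZ_i \bmod p$, where the $Z_i$ are independent and uniform. These elements are uniform and pairwise independent. This yields a list of $n^{O(1)}$ scenarios.

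*Step 3: the minimum variance.* Projecting $x_j$ onto the interval $[-M_h,M_h]$ of its position preserves the variance and does not increase the mean. So we restrict $x$ to the product of these intervals. For a link $e=ij$, let $\Gamma_e$ be the covariance of $|x_i-\xi_i|$ and $|x_j-\xi_j|$ when $(U_i,U_j)$ has copula $C_e$. It is a Lipschitz function of $(x_i,x_j,\tau_i,\tau_j)$, and

$$\mathbb V[f(x,\xi)]=\sum_jV_j(x_j)+2\sum_e\theta_e\Gamma_e.\tag{10}$$

When $\tau_i=\tau_j=0$, the values of $\Gamma_e$ at the four points $(x_i^{\sigma_i},x_j^{\sigma_j})$ can be written as

$$\alpha_e+\beta_{ei}\sigma_i+\beta_{ej}\sigma_j+J_e\sigma_i\sigma_j$$

with rational coefficients. The last coefficient is $J_e$ by (3) and Lemma 2(iii). Set

$$\tau_j=-\frac2{\gamma_j}\sum_{e\ni j}\theta_e\beta_{ej}.$$

These shifts are $O(\theta)$ and take finitely many values as $G$ varies. For small $\theta$ they lie in $[-1,1]$. They change each $\Gamma_e$ at the four points by $O(\theta)$, and by Lemma 2(i) they cancel the terms linear in $\sigma$. Thus, at $x^\sigma=(x_j^{\sigma_j})_j$,

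$$\mathbb V[f(x^\sigma,\xi)]=V_0+2\theta\sum_{e=ij}\operatorname{sign}(J_e)\,\sigma_i\sigma_j+O(\theta^2n),\tag{11}$$

where $V_0=\sum_jv_j(\tau_j)+2\sum_e\theta_e\alpha_e$.

For an arbitrary $x$, choose $\sigma_j$ with $\sigma_jx_j\ge0$, and put $d_j=|x_j-x_j^{\sigma_j}|$. Every item meets at most three links. So (10) and Lemma 2(ii) give

$$\mathbb V[f(x,\xi)]-\mathbb V[f(x^\sigma,\xi)]\ge\sum_j\big(\chi_jd_j^2-O(\theta)d_j\big)\ge-O(\theta^2n).$$

It therefore suffices to minimize (11). Each path has an odd number of links with $J_e>0$. Its least contribution to the sum in (11) is $-r$ if its two ends have different signs, and $-r+2$ otherwise. Consequently,

$$\min_x\mathbb V[f(x,\xi)]=V_0-2\theta(r-2)|E|-4\theta\,\mathrm{mc}(G)+O(\theta^2|E|).\tag{12}$$

*Step 4: the mean.* Multiply all demands by a fixed integer $L\ge1/(\lambda\theta^2)$. In the original units, the objective divided by $\lambda L^2$ is $\mathbb V[f]+\mathbb E[f]/(\lambda L)$. The second term is $O(\theta^2n)$ on our box. So the normalized optimal value also satisfies (12), and it is $O(|E|)$.

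An approximation within a factor $1+\epsilon$ now determines $\mathrm{mc}(G)$ within $O(\theta+\epsilon/\theta)|E|$. Choosing first $\theta$ and then $\epsilon$ makes this error smaller than $\epsilon_0|E|$. □

The reduction uses only weak dependence. It therefore also covers Gaussian copulas, although they are neither rational nor closed under mixing.

**Proposition 1.** *Let the input consist of finitely supported rational marginals and a Gaussian copula given by a rational correlation matrix with non-negative entries. For each fixed rational $\lambda>0$, the optimal value of (1) is NP-hard to approximate within some constant factor, even if $X=\mathbb R^n$ and $f(x,\xi)=\sum_j|x_j-\xi_j|$.*

*Proof.* Let $\psi(u)$ be the standard normal density at its $u$-quantile. At any fixed $(u,v)$, the Gaussian kernel with correlation $\varrho$ is $\varrho\,\psi(u)\psi(v)+O(\varrho^2)$ [14].

Repeat the proof of Theorem 1 with $r=3$, all probes equal to $\delta_{1/2}$, and all $K_h$ replaced by $\psi(u)\psi(v)$. Every $J_h$ is then positive. Covariances are linear in the kernel, so $\Gamma_e$ is still defined. In place of Step 2, give each link $e$ the correlation $\theta_e$ and all other pairs correlation zero. For small $\theta$ this matrix is diagonally dominant, hence positive definite.

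Only finitely many points $(u,v)$ occur, so (10) holds up to $O(\theta^2n)$. Rounding the finitely many constants $\theta_e$, $\tau_j$ and $\theta_e\alpha_e$ to rationals within $\theta^2$ adds an error of the same order. Steps 3 and 4 then apply. □

## 3. Tractable dependence structures

### 3.1. A characterization

We say that a function *changes sign* if it takes both positive and negative values. Consider a family of kernels, each attached to an ordered pair of indices. The indices are the types of a template, or the items of an instance.

The family is *balanced* if one can assign a real function $w_a$ to each index $a$ so that every kernel $K$ attached to $(a,b)$ has the form

$$K(s,t)=-w_a(s)\,w_b(t)\,N(s,t),\qquad N\ge0,\tag{13}$$

where $N$ does not depend on $s$ if $w_a$ changes sign, and does not depend on $t$ if $w_b$ changes sign. The factor $N$ may differ from kernel to kernel.

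If $w_a$ does not change sign, we can absorb $|w_a|$ into $N$. So we always assume that each $w_a$ changes sign or is one of the constants $\pm1$. By (6), every instance of a balanced template is balanced: take $w_{a_j}\circ F_j$ for item $j$, and normalize as above.

**Proposition 2.** *A template is balanced if and only if it is not frustrated.*

*Proof.* Write $w(\mu)=\int w\,d\mu$. If (13) holds, each non-zero $K(\mu,\nu)$ has the sign of $-w_a(\mu)w_b(\nu)$. The product in (7) then cannot be negative.

Conversely, suppose that $\mathcal T$ is not frustrated. Form a graph on the pairs $(a,\mu)$. It has an edge between $(a,\mu)$ and $(b,\nu)$ for every triple $(a,b,K)$ with $K(\mu,\nu)\ne0$, and this edge carries the sign of $-K(\mu,\nu)$. Every closed walk has positive sign. Propagating signs from a root in each component, as in [8], gives $\sigma(a,\mu)\in\{-1,1\}$ with

$$\sigma(a,\mu)\,\sigma(b,\nu)\,K(\mu,\nu)\le0$$

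for all triples and probes.

If all kernels attached to $a$ vanish, set $w_a=1$. Otherwise choose a triple $(a,b,K)$ and a rational $t$ with $K(\cdot,t)\not\equiv0$, and set $w_a=-\sigma(b,\delta_t)K(\cdot,t)$. Then $\sigma(a,\mu)$ is the sign of $w_a(\mu)$ whenever the latter is non-zero. Hence

$$w_a(\mu)\,w_b(\nu)\,K(\mu,\nu)\le0\tag{14}$$

for all triples and probes. By continuity, (14) holds for all finitely supported non-negative measures on $[0,1]$.

Suppose that $w_a\ge0$ and $w_a(s)>0$. Apply (14) to $\mu+\epsilon\delta_s$, divide by $w_a(\mu+\epsilon\delta_s)$, and let $\epsilon\downarrow0$. This shows that $w_a$ may be replaced by $1$ in (14). Similarly, a non-positive $w_a$ may be replaced by $-1$. Make these replacements in both arguments, and fix a triple $(a,b,K)$. If $w_a$ and $w_b$ are both constant, (14) for point masses gives (13).

Now let $w_a$ change sign, and let $w_a(\mu)=0$. Apply (14) to $\mu+\epsilon\delta_s$, once with $w_a(s)>0$ and once with $w_a(s)<0$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives $w_b(\nu)K(\mu,\nu)=0$. Since $w_b\not\equiv0$, a perturbation of $\nu$ shows that $K(\mu,\nu)=0$ for all $\nu$.

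We use this for $\mu=\delta_s$ with $w_a(s)=0$, and for

$$\mu=|w_a(s')|\,\delta_s+w_a(s)\,\delta_{s'}\qquad\text{with }w_a(s)>0>w_a(s').$$

It follows that $K(s,t)=w_a(s)g(t)$ for some function $g$. If $w_b$ is constant, (14) gives $w_bg\le0$, which is (13). If $w_b$ changes sign, the same argument for the transposed triple gives $g=-\kappa w_b$, and (14) gives $\kappa\ge0$. The case where only $w_b$ changes sign is symmetric. □

**Theorem 2.** *If the template $\mathcal T$ is balanced, $\mathrm{MV}(\mathcal T)$ can be solved exactly in polynomial time. Otherwise, the hardness conclusion of Theorem 1 holds for $\mathrm{MV}(\mathcal T)$.*

*Proof.* The first statement follows from Theorem 3 below. The second follows from Proposition 2 and Theorem 1. □

For a single type, (13) takes a particularly simple form.

**Corollary 1.** *Let $\mathcal C$ be a set of rational copulas closed under transposition. Consider the instances of (1) in which each pair of demands has a copula from $\mathcal C$ or a mixture of one with independence. They can be solved in polynomial time if*

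*(i) $C(u,v)\le uv$ for all $C\in\mathcal C$ and all $u,v$; or*

*(ii) there is a function $w$ such that every $C\in\mathcal C$ equals $uv-\kappa_Cw(u)w(v)$ for some $\kappa_C\ge0$.*

*In every other case, the hardness conclusion of Theorem 1 holds.*

### 3.2. Examples

*Competing products.* Suppose that a fixed number of customers choose independently among $n$ products. The multinomial demands are pairwise negatively quadrant dependent, as are counts obtained by sampling without replacement [10]. Such instances are balanced with $w_j=1$. So are Ahmed's independent instances [1], whose objective has $2^n$ isolated minimizers once the constraints are removed.

*Two groups.* Suppose that $K_{ij}\le0$ within each of two groups of items and $K_{ij}\ge0$ between the groups. The instance is balanced with $w_j=1$ on one group and $w_j=-1$ on the other.

*Positive dependence within a type.* If $C(u,u)>u^2$ for some $u$, then (7) holds with $r=1$ and a point mass as the probe. For instance, the Farlie–Gumbel–Morgenstern copula $uv+\kappa u(1-u)v(1-v)$, with rational $|\kappa|\le1$, gives a polynomial problem for $\kappa\le0$ and a hard one for every $\kappa>0$.

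*Zero rank correlation.* Let $w(u)=u(1-u)(1-2u)$. Since $|w'|\le1$, the function $uv+\kappa w(u)w(v)$ is a copula for $|\kappa|\le1$. Its Spearman correlation is zero, because $\int_0^1w=0$. For $\kappa\ne0$ its kernel takes both signs. Nevertheless, for rational $\kappa$, the problem is polynomial if $\kappa<0$ and hard if $\kappa>0$.

*Combining the two tractable cases.* Each of the copulas $uv-u(1-u)v(1-v)$ and $uv-w(u)w(v)$ is tractable on its own. The set containing both satisfies neither condition of Corollary 1, so it is hard.

## 4. Solving balanced mean-variance programs

The algorithm of this section works from the instance alone and does not need a template.

We first reduce to a bounded box. Above the largest value of $\xi_j$, the objective is affine in $x_j$ with slope $c_j+q_j^+$. Below the smallest value, it is affine with slope $c_j-q_j^-$. Thus we can either detect that (1) is unbounded or truncate each infinite side of $X$ without changing the optimal value.

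### 4.1. Ordering the decisions

**Lemma 3.** *One can decide in polynomial time whether an instance is balanced. If it is, one can find functions $w_j$ satisfying (13), each of which is $\pm1$ or a rational step function with jumps only at atoms of $\xi_j$.*

*Proof.* Let $\bar w_j$ be a section $K_{ji}(\cdot,t)$ that changes sign, if there is one, and let $\bar w_j=1$ otherwise. Only finitely many sections need to be examined, and they can be read from the input tables.

Suppose that (13) holds. If $w_j$ is constant, no section changes sign. If $w_j$ changes sign, every section is a multiple of $w_j$. Thus $w_j$ is a non-zero multiple of $\bar w_j$, unless all $K_{ji}$ vanish, in which case we can take $w_j=1$. Positive factors can be absorbed into $N$, so it remains to find signs $\sigma_j$ with $w_j=\sigma_j\bar w_j$.

If $K_{ij}\neq0$, any non-zero entry determines $\sigma_i\sigma_j$. Whether (13) holds for that product is a linear feasibility problem in the table of $N$. The resulting parity conditions are solved by graph search. □

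Fix such functions and put $W_j(y)=\int_0^yw_j(s)\,ds$. We compare order quantities for item $j$ by their values of $W_j$. When $w_j$ changes sign, this ordering folds the interval $X_j$ onto itself.

**Lemma 4.** *Let $\Delta=\int_{y_i}^{y_i'}\int_{y_j}^{y_j'}K_{ij}(s,t)\,dt\,ds$.*

*(i) If $W_i(y_i)=W_i(y_i')$, then $\Delta=0$.*

*(ii) If $W_i(y_i)\le W_i(y_i')$ and $W_j(y_j)\le W_j(y_j')$, then $\Delta\le0$.*

*Proof.* By (13), $\Delta=-\iint N\,dW_j\,dW_i$. If $w_i$ changes sign, $N$ does not depend on $s$, and integration in $s$ produces the factor $W_i(y_i')-W_i(y_i)$. If $w_i=\pm1$ and $W_i(y_i)\le W_i(y_i')$, integration in $s$ is against a non-negative measure with mass $W_i(y_i')-W_i(y_i)$. The same holds for $j$, and both claims follow. □

By (4) and Lemma 4(i), among order quantities with the same value of $W_j$ we need only keep one with the least $\eta_j$.

We use the following facts about convex quadratic programs with rational data over a bounded box. They can be solved exactly in polynomial time, and they have an optimal solution whose encoding length is bounded by a fixed polynomial in that of the data [12].

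**Lemma 5.** *For a balanced instance, one can compute in polynomial time, for each $j$, closed intervals $A_{j1},\dots,A_{jm_j}$ with rational endpoints such that:*

*(i) each interval lies in one piece of $X_j$;*

*(ii) $W_j(y)\le W_j(y')$ whenever $y\in A_{jk}$, $y'\in A_{jk'}$ and $k<k'$;*

*(iii) some optimal solution of (1) has $x_j\in\bigcup_kA_{jk}$ for every $j$.*

*Proof.* Applying [12] to a cell containing a global minimizer shows that (1) has a rational optimal solution $x^*$ of polynomial encoding length. Hence we can compute an integer $B$, with $\log B$ polynomial, such that every $W_j(x_j^*)$ has denominator at most $B$.

If $w_j=\pm1$, list the pieces of $X_j$ in increasing order of $W_j$.

Otherwise, note that on each piece $W_j$ is affine and $\eta_j$ is convex quadratic. Replace each piece on which $W_j$ is constant by a rational minimizer of $\eta_j$ on that piece. On each remaining non-degenerate piece $P$, write $\eta_j=\pi_P\circ W_j$, where $\pi_P$ is a rational polynomial of degree at most two. Call a number *critical* if it is an endpoint of the image of a piece under $W_j$, or a root of a non-zero difference $\pi_P-\pi_{P'}$. There are polynomially many critical numbers. On any open subinterval of $W_j(X_j)$ without critical numbers, a single piece gives the least value of $\eta_j$ throughout. It can be identified at the midpoint.

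Some critical numbers may be irrational. Such a number $\zeta$ is a root of an irreducible quadratic $\pi$ with integer coefficients of polynomial length. Every rational $y$ with denominator at most $B$ satisfies $|\pi(y)|\ge B^{-2}$. By the mean value theorem, $|y-\zeta|\ge2^{-\ell}$ for a computable, polynomially bounded $\ell$. We can therefore find an open interval around $\zeta$, with rational endpoints of polynomial length, that contains no such $y$. Delete these intervals from $W_j(X_j)$. The value $W_j(x_j^*)$ is not deleted.

Cut what remains at the rational critical numbers. The result is an ordered list of rational points and of open intervals without critical numbers. For each point, list a singleton that minimizes $\eta_j$ among its preimages under $W_j$. For each open interval, list the preimage of its closure in the best piece. This gives (i) and (ii).

The list contains a point $y_j$ with $W_j(y_j)=W_j(x_j^*)$ and $\eta_j(y_j)\le\eta_j(x_j^*)$. By (4) and Lemma 4(i), replacing $x_j^*$ by $y_j$ does not increase $\phi$. Doing so for each $j$ proves (iii). □

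### 4.2. An exact algorithm

For an integer vector $k$ with $1\le k_j\le m_j$, define

$$\Psi(k)=\min\{\phi(x):\ x_j\in A_{jk_j},\ j=1,\dots,n\}.\tag{15}$$

By Lemma 1 and Lemma 5(i), this is a convex quadratic program. By Lemma 5(iii), $\min_k\Psi(k)$ is the optimal value of (1).

**Lemma 6.** *$\Psi$ is submodular: $\Psi(k\wedge k')+\Psi(k\vee k')\le\Psi(k)+\Psi(k')$.*

*Proof.* Let $x$ and $x'$ attain $\Psi(k)$ and $\Psi(k')$. By Lemma 5(ii), for each $j$ the pairs $(k_j,W_j(x_j))$ and $(k_j',W_j(x_j'))$ are comparable componentwise. Let $y_j$ be the one of $x_j,x_j'$ with the smaller pair, breaking ties arbitrarily, and let $y_j'$ be the other. Then $y$ is feasible in (15) for $k\wedge k'$, and $y'$ is feasible for $k\vee k'$.

Evaluate $\phi(y)+\phi(y')-\phi(x)-\phi(x')$ by (4). The terms $\eta_j$ cancel. So does the term of a pair $i<j$ for which $y_i$ and $y_j$ were taken from the same vector. Every other pair contributes

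$$2\lambda q_iq_j\int_{y_i}^{y_i'}\!\!\int_{y_j}^{y_j'}K_{ij}(s,t)\,dt\,ds,$$

which is non-positive by Lemma 4(ii). □

**Algorithm 1.** Exact solution of a balanced instance of (1).

1. Report unboundedness, or reduce to a bounded box.
2. Compute the functions $w_j$ by Lemma 3.
3. Compute the intervals $A_{jk}$ by Lemma 5.
4. Minimize the submodular function $\Psi$, evaluating it by solving (15).
5. Return an optimal solution of (15) for a minimizing $k$.

**Theorem 3.** *For every balanced instance of (1) over a box, Algorithm 1 finds an exact global minimizer or detects unboundedness. Its running time is polynomial in the encoding length of the instance.*

*Proof.* Correctness follows from Lemmas 5 and 6. Encode $k$ by the set $\{(j,h):2\le h\le k_j\}$. These sets are closed under union and intersection, and the smallest one containing a given element is explicit. A submodular function on such a family can be minimized in polynomial time with polynomially many evaluations [16]. Each evaluation of $\Psi$ takes polynomial time [12]. □

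Balance depends only on the distribution of $\xi$. One test therefore certifies tractability for all costs, all bounds and every trade-off weight $\lambda$.

For negatively quadrant dependent demands and a bounded box, the algorithm extends beyond simple recourse. It suffices that each $Q_j(\cdot,\xi_j)$ be an explicitly given continuous piecewise linear function, and that $Q_j(y',\cdot)-Q_j(y,\cdot)$ be non-increasing whenever $y<y'$. The covariance in (3) is then non-positive for $y_i\le y_i'$ and $y_j\le y_j'$ [13], so Lemma 6 holds with the pieces cut at all breakpoints. This covers arbitrary convex piecewise linear penalties on $x_j-\xi_j$, together with continuous piecewise linear ordering costs that need not be convex.
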